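# Completing the Table: The Inference Patterns That ExpressivE Can Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph embedding models (KGEs) are usually compared through a short table of inference patterns, and ExpressivE supports every row of that table. We ask which rows could be added, and answer this for connected, non-recursive Horn patterns with distinct relations. ExpressivE captures such a pattern exactly and exclusively if and only if *every variable outside the head occurs in at most two atoms*. Thus it can intersect compositions, but it cannot compose intersections. More generally, convex regions on blocks of $b$ coordinates succeed exactly when these variables form a forest and each occurs in at most $b+1$ atoms. We also determine the block size needed to capture a pattern while remaining fully expressive. For a chain of $k\ge2$ atoms it is $\max\{2,k-1\}$. In particular, ExpressivE cannot always combine general composition and full expressiveness in one embedding, whatever its dimension.

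## 1 Introduction

ExpressivE (Pavlović & Sallinger, 2023) embeds entities as points of $\mathbb R^d$ and relations as products of $d$ parallelograms, one in each *correlation subspace* of the virtual triple space $\mathbb R^{2d}$. Its authors prove that it represents every graph. They also prove that it captures each of eight inference patterns, including general composition, *exactly and exclusively*: the pattern holds and unintended patterns do not.

**Inference Patterns.** Each of the eight patterns has at most two body atoms. Longer patterns arise as soon as two rows are combined:

$$r_1(X,Y)\wedge r_2(Y,Z)\wedge r_3(X,Z)\Rightarrow s(X,Z),\tag{1}$$

$$r_1(X,Y)\wedge r_2(X,Y)\wedge r_3(Y,Z)\Rightarrow s(X,Z).\tag{2}$$

Both use one composition and one intersection, and ExpressivE supports both operations. Nevertheless, we show that it can capture (1) exclusively and cannot do so for (2).

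**Challenge.** This raises three questions. Which patterns can ExpressivE capture? Under which of them does it remain fully expressive? And how large must the correlation subspaces become to handle the others?

**Contribution.** We measure a correlation subspace by its *block size*, the number of entity coordinates that it couples. ExpressivE has block size one. For the simple patterns defined in Section 2, we obtain the following results, illustrated in Table 1.

- We give the **exact block size for exclusive capture**. This characterizes the patterns of ExpressivE and identifies those that no convex model captures exclusively.
- We give the **exact block size for capture together with full expressiveness**.
- We determine **the dimension ExpressivE needs** for a pattern, up to a constant factor.

The characterization for unrestricted convex models also extends to patterns with repeated relations.

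*Table 1: Patterns with head $s(X,Z)$. The last two columns give the least block size.*

| Body | ExpressivE, exclusively | Exclusive capture | With full expressiveness |
|---|:-:|:-:|:-:|
| Hierarchy, intersection | ✓ | 1 | 1 |
| General composition | ✓ | 1 | 2 |
| Chain of $k\ge3$ atoms | ✓ | 1 | $k-1$ |
| Pattern (1) | ✓ | 1 | 2 |
| Pattern (2) | ✗ | 2 | 2 |
| $r_1(X,Y),r_2(X,Y),r_3(Y,W),r_4(W,Z),r_5(W,Z)$ | ✗ | 2 | 4 |
| $r_1(X,Y),r_2(Y,W),r_3(Y,W),r_4(W,Z)$ | ✗ | none | none |

**Organization.** Section 2 fixes the definitions and Section 3 reviews earlier work. Section 4 explains the geometry through two examples. Sections 5 and 6 state the results, and Section 7 concludes. The proofs are in the appendix.

## 2 Capturing Graphs and Patterns

**Graphs and Patterns.** A *graph* is a set of triples $r(u,v)$ over a finite set of entities. A *Horn pattern* $G\Rightarrow\tau$ consists of a graph and a triple, with entities read as universally quantified variables and triples called atoms.

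A pattern $\rho=(B\Rightarrow s(X,Z))$ is *proper* if:

- $X$ and $Z$ occur in $B$, and $s$ does not;
- each atom, including the head, has two different variables;
- each variable is connected to $X$ or $Z$ through atoms of $B$.

It is *simple* if, in addition, no relation occurs twice. Throughout, graphs use the relations of $\rho$.

A *match* of $B$ in $G$ *at* $(a,c)$ maps variables to entities, sending $X$ to $a$, $Z$ to $c$, and all atoms into $G$. The *closure* $\bar G$ adds $s(a,c)$ for every such match, and $G$ is *closed* if $G=\bar G$. Since $s$ does not occur in $B$, the pattern $\rho$ entails $G\Rightarrow\tau$ exactly when $\tau\in\bar G$.

**Configurations.** A *block* of size $b$ gives each relation a convex region in $\mathbb R^b\times\mathbb R^b$. A *configuration of block size $b$* is a finite list of blocks of size at most $b$. An *assignment* gives each entity a point in each block. A triple is true if, in every block, its pair of points lies in the region of its relation.

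An ExpressivE configuration of dimension $d$ has $d$ blocks of size one, with regions of the form

$$|x-c^h-r^ty|\le d^h,\qquad |y-c^t-r^hx|\le d^t.$$

The first band may have any non-horizontal direction and the second any non-vertical direction, so every parallelogram has this form.

A configuration *admits* $G$ if some assignment satisfies all triples of $G$. It *represents* $G$ if some assignment makes exactly these triples true. It *captures* $G\Rightarrow\tau$ if every assignment satisfying $G$ makes $\tau$ true.

**Definition 2.1.** A configuration captures $\rho$ *exactly and exclusively* if it captures $\rho$, admits $B$, and every captured Horn pattern with an admitted body is entailed by $\rho$.

This follows Pavlović & Sallinger (2023, Appendix C), including their exception for unsatisfiable bodies. We make two changes. We require $B$ to be admitted, which rules out vacuous capture. We also test exclusiveness against all Horn patterns, since $\rho$ is no longer drawn from a fixed list.

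The second change matters even for general composition. In the construction of their Appendix G, the region of $r_1$ is the graph of a function. It therefore also captures $r_1(X,Y)\wedge r_1(X,Y')\wedge r_2(Y,Z)\Rightarrow r_2(Y',Z)$.

**Definition 2.2.** A class of configurations is *fully expressive under $\rho$* if every closed graph is represented by some member that captures $\rho$.

## 3 Related Work

**Coordinate-wise Models.** Octagon embeddings (Charpenay & Schockaert, 2024) also have block size one. They capture sets of path rules whose non-trivial consequences repeat no relation, with exclusiveness tested against path rules. Charpenay & Schockaert (2025) obtain a corresponding result for the scoring function of MuRE. Bourgaux et al. (2024) stress that expressiveness and pattern capture need not hold in the same embedding, and show this for ExpressivE using mutual exclusion.

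**Cross-coordinate Models.** The regions of BoxE (Abboud et al., 2020) have block size two. ReshufflE (Pavlović et al., 2024) uses larger blocks to capture sets of path rules faithfully, motivated by the view that products of planar regions are too restrictive. Gutiérrez-Basulto & Schockaert (2018) prove that unrestricted convex regions represent every finite model of a set of *quasi-chained* rules. Their result permits recursion and existential heads, but it requires the whole body to be acyclic.

**Techniques.** Averaging arguments against convex models go back to Gutiérrez-Basulto & Schockaert (2018). Helly's theorem has been applied to embeddings by Charpenay & Schockaert (2024) and Leemhuis & Kutz (2025). The same property of intervals underlies row-convex constraint networks (van Beek & Dechter, 1995). Our "blame" labelings adapt the construction of the dual of a tree by Nešetřil & Tardif (2005).

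**Our Work.** The embedding results above give sufficient conditions or individual counterexamples. For a single simple pattern, we give necessary and sufficient conditions at every block size.

## 4 Hidden Variables and the Virtual Triple Space

**Hidden Variables.** The variables other than $X$ and $Z$ are *hidden*. The *hidden graph* is the undirected multigraph on them with one edge for each atom joining two hidden variables. Two parallel edges count as a cycle.

**Branches.** A *branch* is either one atom joining $X$ and $Z$, or the set of all atoms touching one component of the hidden graph. The branches partition $B$ and share only head variables. Pattern (1) has two branches and pattern (2) has one.

**Three Conditions on One Variable.** Fix the points of $X$ and $Z$ in pattern (2). In one correlation subspace of ExpressivE, each atom restricts $Y$ to an interval, and three pairwise intersecting intervals have a common point. Now suppose that each pair of atoms is satisfied by some entity. The model then contains a point that satisfies all three. It infers $s(X,Z)$ even if no entity justifies this.

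**Three Entities on One Line.** The following graph is closed under $r_1(X,Y)\wedge r_2(Y,Z)\Rightarrow s(X,Z)$:

$$r_1=\{(a,a),(a,c),(u,u)\},\quad r_2=\{(u,c)\},\quad s=\{(a,a),(a,u),(u,c),(c,c)\}.$$

Some correlation subspace must make $s(a,c)$ false. There, the true $s$-triples force $u$ to lie between $a$ and $c$. Convexity then gives $r_1(a,u)$ in that subspace, and the pattern yields $s(a,c)$ after all. Hence no ExpressivE embedding represents this graph and captures the pattern.

## 5 Knowledge Capturing Capabilities

### 5.1 Inference Patterns

The first example of Section 4 extends to every block size by Helly's theorem. A cycle in the hidden graph gives a second obstruction, because a convex model cannot distinguish it from a cycle that winds around twice. Theorem 5.1 shows that there are no others. Its construction converts the reasons why a branch fails to match into linear inequalities (Appendices B–D).

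**Theorem 5.1 (Exclusive Capture).** *Let $\rho$ be simple and $b\ge1$. Some configuration of block size $b$ captures $\rho$ exactly and exclusively if and only if the hidden graph is a forest and every hidden variable occurs in at most $b+1$ atoms.*

*ExpressivE can capture $\rho$ exactly and exclusively if and only if every hidden variable occurs in at most two atoms.*

### 5.2 Expressiveness

The construction for Theorem 5.1 lets each entity play the role of only one variable, so different variables can reuse the same coordinates. In an arbitrary graph, one entity may play all roles. The limit of $b+1$ atoms then applies to a whole branch (Appendix E).

**Theorem 5.2 (Full Expressiveness Under a Pattern).** *For simple $\rho$ and $b\ge1$, the following are equivalent.*

1. *Configurations of block size $b$ are fully expressive under $\rho$.*
2. *Some configuration of block size $b$ captures the Horn patterns entailed by $\rho$ and no others, with no exception for unsatisfiable bodies.*
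3. *The hidden graph is a forest, and every branch has at most $b+1$ atoms if $b\ge2$, or exactly one atom if $b=1$.*

*For $b=1$, the equivalence also holds for ExpressivE configurations.*

A *chain* of $k$ atoms is a proper pattern whose body is a directed path of length $k$ from $X$ to $Z$. The second example of Section 4 uses self-loops. The next result shows that excluding them helps only for chains of two atoms.

**Corollary 5.3.** *For a simple chain of $k\ge2$ atoms, the least block size that is fully expressive under it is $\max\{2,k-1\}$. If only graphs without self-loops are considered, it is $k-1$. On such graphs, ExpressivE is fully expressive under general composition, but not under a simple chain of three atoms.*

### 5.3 Repeated Relations

A body is *minimal* if every match of it in itself at $(X,Z)$ is a bijection on variables. Simple patterns have minimal bodies. Every proper pattern is equivalent to a proper pattern with a minimal body, obtained by repeatedly replacing $B$ by a smaller image of itself (Chandra & Merlin, 1977). Appendix F proves the following.

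**Theorem 5.4.** *(a) Let $\rho$ be proper with a minimal body. Some configuration, of any block size, captures $\rho$ exactly and exclusively if and only if the hidden graph is a forest.*

*(b) ExpressivE captures every chain with $m$ different body relations exactly and exclusively in dimension $m+2$, however often these relations repeat.*

**Key Properties.** These results have three implications.

1. *Parallelograms are optimal among planar convex shapes.* Regions with more sides capture no additional simple pattern. Only larger blocks do.
2. *The exception in the definition of exclusiveness is indispensable.* With it, ExpressivE captures chains of every length. Without it, ExpressivE cannot capture general composition exclusively among Horn patterns.
3. *Cycles through head variables are harmless.* For a single proper pattern, quasi-chainedness is stronger than necessary.

## 6 Space Complexity

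The dimension that ExpressivE needs is governed by the number of branches, regardless of their lengths (Appendix G).

**Theorem 6.1.** *Let $\rho$ be a simple pattern with $p$ branches in which every hidden variable occurs in at most two atoms. The least dimension $d$ in which ExpressivE captures $\rho$ exactly and exclusively satisfies $p/8\le d\le2p+2$.*

## 7 Conclusion

Whether a convex embedding can capture a simple pattern can be read off the pattern's body. The hidden graph must be a forest. The number of atoms at a hidden variable then determines the block size for exclusive capture, and the number in a branch determines it for full expressiveness.

These results concern truth defined by regions and make no claim about rankings by scores. We have not classified recursive patterns, or determined the exact block size for all patterns with repeated relations.

## References

R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, and T. Salvatori. BoxE: A box embedding model for knowledge base completion. *NeurIPS*, 2020.

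C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, and A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. *KR*, 2024.

A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. *IJCAI*, 2024.

V. Charpenay and S. Schockaert. Less is MuRE: Revisiting shallow knowledge graph embeddings. *EMNLP*, 2025.

V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. *KR*, 2018.

M. Leemhuis and O. Kutz. Understanding the expressive capabilities of knowledge base embeddings under box semantics. *NeSy*, PMLR 284, 2025.

J. Nešetřil and C. Tardif. Short answers to exponentially long questions: Extremal aspects of homomorphism duality. *SIAM Journal on Discrete Mathematics*, 19(4), 2005.

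A. Pavlović and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. *ICLR*, 2023.

A. Pavlović, E. Sallinger, and S. Schockaert. Differentiable reasoning about knowledge graphs with region-based graph neural networks. arXiv:2406.09529, 2024.

P. van Beek and R. Dechter. On the minimality and global consistency of row-convex constraint networks. *Journal of the ACM*, 42(3), 1995.

## A Overview of the Appendix

Appendix B gives the two obstructions and Appendix C the blocks used in our constructions. Appendices D–G prove the results of Sections 5 and 6 in order.

We use **Helly's theorem** in the following form: if finitely many convex subsets of $\mathbb R^b$ have no common point, then some $b+1$ or fewer of them have none.

**Lemma A.1.** *A configuration captures a Horn pattern if each of its blocks does. The converse holds if the configuration admits the body.*

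**Proof.** The first claim is immediate. For the second, suppose that one block has an assignment satisfying the body but not the head. Use it in that block, and use an assignment satisfying the body in all other blocks. ∎

A block *separates* $G$ from $\tau$ if some assignment in it satisfies $G$ and makes $\tau$ false. By the lemma, a configuration that admits $G$ and has such a block does not capture $G\Rightarrow\tau$.

## B Obstructions to Capturing Patterns Exclusively

**Proposition B.1.** *Let $\rho$ be proper with a minimal body. Suppose that the hidden graph has a cycle, or that a hidden variable occurs in more than $b+1$ atoms. Then there is a graph $G$ such that:*

1. *every configuration that admits $B$ admits $G$;*
2. *$s(X,Z)\notin\bar G$;*
3. *every configuration of block size $b$ that captures $\rho$ captures $G\Rightarrow s(X,Z)$.*

**Proof.** In both cases, $G$ consists of copies of the variables and atoms of $B$, with one copy each of $X$ and $Z$. Let $\pi$ send each copy to its original. Composing an assignment with $\pi$ proves (1).

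If $h$ is a match of $B$ in $G$ at $(X,Z)$, then $\pi h$ is an automorphism of $B$ by minimality. Composing $h$ with its inverse, we may assume that $\pi h$ is the identity. For (2), it thus suffices to show that no choice of one copy per variable retains all atoms.

For (3), it suffices to turn an assignment $f$ satisfying $G$ into one satisfying $B$, with the same points for $X$ and $Z$.

*Case 1: an atom $e$ lies on a hidden cycle.* Take two copies $Y^0,Y^1$ of each hidden variable, and write $X^i=X$ and $Z^i=Z$. For $i\in\{0,1\}$, each atom $r(U,V)\ne e$ contributes $r(U^i,V^i)$. The atom $e=r(U,V)$ contributes $r(U^i,V^{1-i})$.

A choice retaining all atoms would change its index exactly once around the cycle, which is impossible. By convexity, the points $\frac12(f(U^0)+f(U^1))$ satisfy $B$.

*Case 2: $Y$ occurs in the atoms $e_1,\dots,e_n$, where $n\ge b+2$.* Replace $Y$ by copies $Y^1,\dots,Y^n$, and give $Y^i$ all of these atoms except $e_i$. No copy retains all atoms.

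Fix a block. Let $K_i$ be the convex set of points for $Y$ that satisfy $e_i$ when its other variable is placed by $f$. The point $f(Y^i)$ lies in every $K_j$ with $j\ne i$, so any $b+1$ of these sets intersect. By Helly's theorem they all intersect. Placing $Y$ at a common point in each block satisfies $B$. ∎

## C Construction of Separating Blocks

In this appendix, $\rho$ is proper and its hidden graph is a forest.

**Rooted Branches.** Let $\beta$ be a branch with $n$ hidden variables. Let $n_X$ and $n_Z$ count its atoms containing $X$ and $Z$, respectively. Then

$$|\beta|=n+n_X+n_Z-1.\tag{3}$$

Fix a *root atom* of $\beta$ that contains a head variable. Each hidden variable of $\beta$ has one *parent atom*, which is the root atom or leads toward it through the hidden graph. Its other atoms are its *child atoms*. Every atom except the root is a child atom of exactly one variable.

**Blame.** Fix a graph $G$ and entities $a,c$. A *labeling* chooses, for every entity $v$ and hidden variable $Y$ of $\beta$, one atom containing $Y$. We say that $v$ *blames* this atom *at* $Y$. In addition, $a$ blames at $X$ every atom containing $X$, and $c$ blames at $Z$ every atom containing $Z$. There is no other blame.

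The labeling is *valid* if no atom $e=r(U,V)$ of $\beta$ has a triple $r(u,v)\in G$ in which $u$ blames $e$ at $U$ and $v$ blames $e$ at $V$.

**Lemma C.1.** *If $s(a,c)\notin\bar G$, then some branch has a valid labeling.*

**Proof.** Branches share only head variables, so some branch $\beta$ has no match at $(a,c)$.

Call only $a$ *good* for $X$, and only $c$ good for $Z$. Working upward, call $v$ good for a hidden variable $Y$ if each child atom of $Y$ has an instance in $G$ with $v$ in the place of $Y$ and a good entity at the other end. At $Y$, let a good entity blame the parent atom. Let any other entity blame a child atom for which it has no such instance.

Let $e$ be a child atom of $Y$. An entity blaming $e$ at the other end is good there. An entity blaming $e$ at $Y$ has no instance of $e$ with such a partner. Finally, an instance of the root atom blamed at both ends would have good entities at both ends, and would extend downward to a match of $\beta$. ∎

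**Branch Blocks.** A *branch block* for $\beta$ is specified by:

- a polytope $D\subset\mathbb R^b$ containing the origin;
- affine functions $g_X,g_Z$ that are at most $1$ on $D$ and at most $0$ at the origin;
- a coordinate $\kappa(e)$ for each child atom $e$, different for child atoms of the same variable.

For a child atom $e$ of $Y$, put $g_{Y,e}(x)=x_{\kappa(e)}$. Define the function for the parent atom of $Y$ by requiring

$$\sum_{e\ni Y}g_{Y,e}=1.\tag{4}$$

Put $g_{X,e}=g_X$ and $g_{Z,e}=g_Z$. Let $k_X=\max\{1,n_X\}$, $k_Z=\max\{1,n_Z\}$, and $\varepsilon=1/(4|\beta|)$.

Start with $D\times D$ as the region of every relation. For each $e=r(U,V)$ in $\beta$, cut the region of $r$ by

$$g_{U,e}(x)+g_{V,e}(y)\le1+2\varepsilon.\tag{5}$$

Cut the region of $s$ by

$$k_Xg_X(x)+k_Zg_Z(y)\le k_X+k_Z-\tfrac12.\tag{6}$$

An entity *stands for* a variable $U$ if it occurs in a triple of $G$ at a position that $U$ occupies in an atom of $\rho$ with the same relation.

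**Lemma C.2.** *A branch block captures $\rho$ and admits every graph. Suppose that $s(a,c)\notin G$, that $\beta$ has a valid labeling, and that an assignment $f$ into $D$ has these properties:*

1. *$g_X(f(a))=g_Z(f(c))=1$.*
2. *$g_X(f(v))\le0$ if $v\ne a$ stands for $X$, and $g_Z(f(v))\le0$ if $v\ne c$ stands for $Z$.*
3. *If $v$ stands for a hidden variable $Y$ of $\beta$, then $g_{Y,e}(f(v))$ is at most $1+\varepsilon$ when $v$ blames $e$ at $Y$, and at most $\varepsilon$ otherwise.*

*Then the block separates $G$ from $s(a,c)$.*

**Proof.** Take points satisfying $B$, with $X$ at $x$ and $Z$ at $z$. Both points lie in $D$. Summing (5) over $\beta$ and using (3) and (4) gives

$$n_Xg_X(x)+n_Zg_Z(z)\le n_X+n_Z-\tfrac12.$$

If $n_X=0$, add $g_X(x)\le1$, and likewise for $Z$. This yields (6), so $\rho$ is captured.

Now place all entities at the origin. For each atom, one term of (5) is at most $0$ and the other is at most $1$. Inequality (6) holds as well. Hence every graph is admitted.

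Under $f$, validity and properties (1)–(3) give (5) for all relevant triples of $G$. For $s(u,v)\in G$ we have $u\ne a$ or $v\ne c$, so the left side of (6) is at most $k_X+k_Z-1$. For $s(a,c)$ it equals $k_X+k_Z$. ∎

**Corner Blocks.** Let $\Gamma$ be a set of body relations. Its two *corner blocks* have size one. All regions are $[-1,1]^2$, except that those of $\Gamma$ are cut by $x-y\le1$ in the first block and by $x+y\le1$ in the second. Both blocks capture $\rho$ and admit every graph.

For $a\ne c$, place $a$ at $1$, $c$ at $-1$, and all other entities at $0$. The first cut then excludes only the pair $(a,c)$. If $a$ is placed at $1$ and all others at $0$, the second cut excludes only $(a,a)$. Hence one of the two blocks separates $G$ from $r(a,c)$ for $r\in\Gamma$, provided that $G$ has no triple $r'(a,c)$ with $r'\in\Gamma$.

**Lemma C.3.** *Corner blocks, and branch blocks of size one for simple patterns, can be replaced by ExpressivE blocks with the properties just proved.*

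**Proof.** Each region is a square cut by at most one half-plane. Enlarge each cut region of a body relation to a rectangle, possibly tilted, inside its half-plane.

The derivation of (6) remains valid. Apart from (5), it used only $g_X(x)\le1$ when $X$ is absent from $\beta$, and the same for $Z$. In that case the variable occurs in an atom outside $\beta$, whose region is still the uncut square.

The pairs $(x,z)$ that extend to a solution of $B$ form a bounded set. Enlarge the region of $s$ to a rectangle containing this set, staying inside its half-plane if it has one. True triples remain true, and triples excluded by a half-plane remain false. ∎

## D Proof of Exclusive Capture

**Proof of Theorem 5.1.** (⇒) This follows from Proposition B.1.

(⇐) We use three kinds of blocks.

- *One type block.* Choose pairwise disjoint closed intervals $I_U$, one per variable. For each atom $r(U,V)$ of $\rho$, including the head, give $r$ the region $I_U\times I_V$. This borrows the head and tail intervals of Pavlović & Sallinger (2023).
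- *Corner blocks.* Partition the body relations into as few classes as possible so that no two atoms in a class have the same ordered pair of variables. Take the first corner block of each class.
- *One branch block per branch.* Take $D=[0,1]^b$ and $g_X(x)=g_Z(x)=x_1$. Each hidden variable has at most $b$ child atoms, so a suitable $\kappa$ exists.

Every block captures $\rho$ and admits $B$, so the configuration does too. Let $G$ be admitted and let $\tau=r(a,c)\notin\bar G$. We must find a block that separates $G$ from $\tau$.

Because of the type block, each entity occurring in a triple of $G$ stands for exactly one variable, its *type*. Let $r(U,V)$ be the atom of $\rho$ with relation $r$. Unless $a$ has type $U$ and $c$ has type $V$, the type block separates $G$ from $\tau$. (An entity occurring in no triple can be placed outside all intervals.) So assume that $a$ and $c$ have these types. In particular, $a\ne c$.

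*Case 1: $r\ne s$.* A triple $r'(a,c)\in G$ with $r'$ in the class of $r$ would belong to an atom $r'(U,V)$. This forces $r'=r$, contrary to $\tau\notin G$. Hence the corner block of that class separates $G$ from $\tau$.

*Case 2: $r=s$.* Take a branch $\beta$ and a valid labeling from Lemma C.1. In the block of $\beta$, place $a$ and $c$ at the first unit vector. If an entity has a hidden type $Y$ of $\beta$ and blames a child atom $e$ at $Y$, place it at the unit vector of coordinate $\kappa(e)$. Place all remaining entities at the origin. Each entity stands only for its type, so Lemma C.2 applies.

For the statement about ExpressivE, take $b=1$ and apply Lemma C.3. The forest condition is then automatic. Indeed, a cycle of variables that each occur in at most two atoms could not be connected to $X$ or $Z$. ∎

## E Proof of Full Expressiveness Under a Pattern

We begin with a geometric lemma. For sets $A_i$ of size two, it is the familiar fact that $n$ hyperplanes cut $\mathbb R^b$ into $2^n$ cells only if $b\ge n$.

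**Lemma E.1.** *Let $A_1,\dots,A_n$ be finite non-empty sets and $f:\prod_iA_i\to\mathbb R^b$. Put $Q_{i,e}=\operatorname{conv}\{f(\sigma):\sigma_i\ne e\}$. If $\bigcap_{e\in A_i}Q_{i,e}=\emptyset$ for every $i$, then $b\ge\sum_i(|A_i|-1)$.*

**Proof.** Discard the sets of size one. For each remaining $i$, the compact convex set $\prod_eQ_{i,e}$ is disjoint from the diagonal subspace. Strict separation gives linear functions $\ell_{i,e}$ with

$$\sum_e\ell_{i,e}=0,\qquad \sum_e\max_{Q_{i,e}}\ell_{i,e}<0.$$

Subtracting suitable constants with sum zero gives affine functions $h_{i,e}$ such that $\sum_eh_{i,e}=0$ and $h_{i,e}<0$ on $Q_{i,e}$.

The vectors $\alpha=(\alpha_{i,e})$ with $\sum_e\alpha_{i,e}=0$ for all $i$ form a space of dimension $\sum_i(|A_i|-1)$. Suppose that this exceeds $b$. Then, for some non-zero $\alpha$ in this space, $h=\sum_{i,e}\alpha_{i,e}h_{i,e}$ has zero linear part and is constant. For every $\sigma$,

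$$h(f(\sigma))=\sum_i\sum_{e\ne\sigma_i}(\alpha_{i,e}-\alpha_{i,\sigma_i})\,h_{i,e}(f(\sigma)).$$

All values $h_{i,e}(f(\sigma))$ in this sum are negative, and for some $i$ the numbers $\alpha_{i,e}$ are not all equal. Choosing each $\sigma_i$ to maximize $\alpha_{i,e}$ makes the sum positive. Choosing minimizers makes it negative. This contradicts the constancy of $h$. ∎

**Proposition E.2.** *Let $\rho$ be simple, let its hidden graph be a forest, and let some branch $\beta$ have more than $b+1$ atoms. Then some closed graph without self-loops is represented by no configuration of block size $b$ that captures $\rho$.*

**Proof.** *The graph.* Let $A_Y$ be the set of atoms containing $Y$. Take as entities $a$, $c$, and all tuples $\sigma\in\prod_YA_Y$, where $Y$ ranges over the hidden variables of $\beta$. Let $\sigma$ blame $\sigma_Y$ at $Y$.

For each atom of $\beta$, substitute $a$ for $X$, $c$ for $Z$, and arbitrary tuples for hidden variables. Keep the resulting triples in which the atom is not blamed at both ends. Attach a copy of every other branch at $(a,c)$, using fresh entities for its hidden variables. Finally, add a disjoint copy of $B$. Call the result $G$.

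A match at $(a,c)$ avoids the disjoint copy, by connectedness. Since the relations are distinct, it sends the hidden variables of $\beta$ to tuples. It thus produces $n+n_X+n_Z=|\beta|+1$ instances of blame, so some atom is blamed at both ends. This is impossible, and therefore $s(a,c)\notin\bar G$.

*The bound.* Suppose that a configuration captures $\rho$, and that an assignment $f$ satisfies $G$ but not $s(a,c)$. Restrict attention to a block in which $s(a,c)$ is false. The configuration admits $B$, so this block captures $\rho$ by Lemma A.1. All other branches are satisfied at $(f(a),f(c))$. Hence $\beta$ has no solution in the block with $X$ and $Z$ at these points.

Fix a hidden variable $Y$ of $\beta$. The branch splits at $Y$ into parts, one for each $e\in A_Y$, that share only $Y$ and head variables. Let $K_{Y,e}$ be the set of points for $Y$ that extend to a solution of the part containing $e$, with $X,Z$ at $f(a),f(c)$. These sets are convex, and $\bigcap_eK_{Y,e}=\emptyset$.

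We claim that $f(\sigma)\in K_{Y,e}$ whenever $\sigma_Y\ne e$. Send $Y$ to $\sigma$. Send every other hidden variable $W$ of the part to a tuple that blames, at $W$, the atom leading toward $Y$. No atom of the part is then blamed at its end nearer to $Y$. All its atoms are thus sent into $G$, which proves the claim.

Lemma E.1 now gives $b\ge\sum_Y(|A_Y|-1)$. This sum counts the child atoms and equals $|\beta|-1$, a contradiction.

*Removing self-loops.* Replace each tuple by two twins. Replace each triple by all its versions between twins, omitting self-loops. Merging twins maps the new graph into $G$, so there is still no match at $(a,c)$. The closure adds no self-loop, since $X$ can only be matched to $a$ or to its own copy, and $Z$ only to $c$ or to its own copy.

Given an assignment satisfying the new graph, place each tuple at the midpoint of its twins. This satisfies $G$ by convexity. In particular, $r(\sigma,\sigma)$ is the average of the two $r$-triples between the twins of $\sigma$. The points of $a$ and $c$ are unchanged, so the bound applies to the closure of the new graph. ∎

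**Proposition E.3.** *If $\rho$ is simple and a hidden variable $Y$ occurs in at least two atoms, then block size one is not fully expressive under $\rho$.*

**Proof.** View $B$ as a graph, renaming $X,Y,Z$ as $a,u,c$. Delete one triple containing $u$, and add its two versions with $a$ and with $c$ in the place of $u$. Add a disjoint copy of $B$ and all $s$-triples except $s(a,c)$.

A match at $(a,c)$ must send $Y$ into $\{a,c\}$ because of the modified atom, and to $u$ because of another atom. So no such match exists, and the graph is closed.

Suppose that an assignment $f$ represents this graph in a configuration of block size one that captures $\rho$. Take a block in which $s(a,c)$ is false. It captures $\rho$ by Lemma A.1.

Since $s(a,a)$ and $s(a,u)$ hold, $f(c)$ is outside the closed interval between $f(a)$ and $f(u)$. Since $s(u,c)$ and $s(c,c)$ hold, $f(a)$ is outside the closed interval between $f(u)$ and $f(c)$. Thus $f(u)$ lies between $f(a)$ and $f(c)$. By convexity, the deleted triple holds in this block. So $B$ is satisfied there and $s(a,c)$ holds, a contradiction. ∎

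**Proof of Theorem 5.2.** (1 ⇒ 3) Proposition B.1, applied with the closed graph $\bar G$, excludes hidden cycles. Proposition E.2 bounds the size of each branch. A branch with two or more atoms has a hidden variable occurring in at least two atoms, so Proposition E.3 settles $b=1$.

(3 ⇒ 2) Include both corner blocks of $\{r\}$ for every body relation $r$. These separate any graph from any body-relation triple that it lacks.

Suppose first that $b\ge2$, and fix a branch. It has at most $b$ child atoms, so choose $\kappa$ injective on all of them. The points of $\{0,1\}^b$ lie on a sphere, which has no isolated points because $b\ge2$. For each $q\in\{0,1\}^b$, choose two *special* points $q',q''$ on this sphere. Choose all points distinct, and choose $q',q''$ so close to $q$ that every function $g_{Y,e}$ with $Y$ hidden changes by at most $\varepsilon$. Let $D$ be the convex hull of these $3\cdot2^b$ points.

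For each special point $w$, a tangent hyperplane of the sphere yields an affine function $g_w$ that equals $1$ at $w$ and is at most $0$ at all the other points. Include a branch block with $g_X=g_w$ and $g_Z=g_{\tilde w}$ for every pair $(w,\tilde w)$ of special points, equal or not. Doing this for all branches gives finitely many blocks, each of which captures $\rho$ and admits every graph.

Let $s(a,c)\notin\bar G$, and take a branch and labeling from Lemma C.1. For an entity $v$, let $q(v)\in\{0,1\}^b$ have its ones at the coordinates $\kappa(e)$ for which $e$ is a child atom of some $Y$ and $v$ blames $e$ at $Y$. For each hidden $Y$, the value $g_{Y,e}(q(v))$ is then $1$ if $v$ blames $e$ at $Y$, and $0$ otherwise.

Place $a$ at $q(a)'$. If $c\ne a$, place $c$ at $q(c)''$. Place every other $v$ at $q(v)$. Lemma C.2 applies to the block indexed by the points of $a$ and $c$.

If $b=1$, there are no child atoms and $q(v)=0$ for all $v$. Use the same construction with the point $0$, the special points $\pm1$, and $g_{\pm1}(x)=\pm x$. Lemma C.3 turns it into an ExpressivE configuration.

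(2 ⇒ 1) Let $G$ be closed. For each triple $\tau\notin G$ over its entities, some assignment satisfies $G$ and makes $\tau$ false. Concatenate one copy of the configuration for each $\tau$, using that assignment. The result captures $\rho$ and represents $G$. If no triple is missing, use one block in which all regions are the same square. ∎

**Proof of Corollary 5.3.** A chain has one branch. By Theorem 5.2 and Proposition E.2, it remains to treat $r_1(X,Y)\wedge r_2(Y,Z)\Rightarrow s(X,Z)$ on a closed graph $G$ without self-loops. We need one separating block for each missing triple, and corner blocks handle $r_1$ and $r_2$.

Let $s(a,c)\notin G$, and root the branch at the $r_1$-atom. At $Y$, let $v$ blame the $r_2$-atom if $r_1(a,v)\in G$ or $v=c$, and the $r_1$-atom otherwise. This is valid because there is no match at $(a,c)$ and $r_2(c,c)\notin G$.

Place the entities of the first kind at $1$ and the others at $0$. Move $c$ to $1+\varepsilon$. If $a\ne c$, then $a$ is at $0$ because $r_1(a,a)\notin G$, and we move it to $-\varepsilon$. Both $a$ and $c$ now occupy endpoints of $D=[-\varepsilon,1+\varepsilon]$ that no other entity shares, so suitable $g_X$ and $g_Z$ exist. Apply Lemmas C.2 and C.3. ∎

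## F Details on Repeated Relations

**Proof of Theorem 5.4.** (a) Necessity follows from Proposition B.1. For sufficiency, choose $b\ge2$ such that every branch has at most $b+1$ atoms. The construction for (3 ⇒ 2) in Appendix E then applies, since for $b\ge2$ it does not use distinctness of relations.

(b) Let the chain use the relations $r_{i_1},\dots,r_{i_k}$ in this order, where the indices take all values in $\{1,\dots,m\}$. Let $t$ be the integer with digits $i_1\cdots i_k$ in base $m+1$. We use the following dimensions.

- In the first, $r_i$ is the segment $\{y=(m+1)x+i,\ x\ge0,\ y\le t\}$, and $s$ is the point $(0,t)$. These are ExpressivE regions with bands of width zero.
- In the second, each $r_i$ is $\{0\le x\le1,\ 0\le y-x\le1\}$, and $s$ is $\{0\le x\le1,\ 0\le y-x\le k\}$.
- The remaining $m$ dimensions are the first corner blocks of the sets $\{r_i\}$, converted by Lemma C.3.

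In the first dimension, a solution of the body has $z=(m+1)^kx+t\le t$ and $x\ge0$. Hence $(x,z)=(0,t)$, and starting from $x=0$ does give a solution. Thus every dimension captures $\rho$ and admits $B$.

Let $G$ be admitted and $\tau\notin\bar G$. True triples strictly increase the first coordinate, so self-loops are false. Corner blocks separate $G$ from $r_i(a,c)$ when $a\ne c$.

For $\tau=s(a,c)$, take an assignment satisfying $G$. We are done unless it gives $a$ and $c$ the first coordinates $0$ and $t$. In that case, consider a directed path from $a$ to $c$ in $G$. If it contains an $s$-triple, strict increase forces it to consist of $\tau$ alone. Otherwise, its labels are the digits of $t$, so it is a match of the chain. Both contradict $\tau\notin\bar G$.

Hence $c$ is not reachable from $a$. In the second dimension, place $a$ and all entities reachable from it at $1$, and the rest at $0$. This satisfies $G$ and makes $\tau$ false. ∎

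## G Proof of the Dimension Bounds

**Proof of Theorem 6.1.** At most $p$ atoms join $X$ and $Z$, and at most two join any other pair of variables. The construction of Appendix D therefore uses at most $1+\max\{p,2\}+p\le2p+2$ dimensions.

Conversely, suppose that a $d$-dimensional ExpressivE configuration captures $\rho$ exactly and exclusively. Fix a dimension. For each branch $\beta$, let $R_\beta\subseteq\mathbb R^2$ be the convex set of pairs $(x,z)$ that extend to a solution of $\beta$. Since $B$ is admitted, $\bigcap_\beta R_\beta$ is non-empty. By Lemma A.1, it lies in each of the four half-planes that define the region of $s$.

Apply Helly's theorem to the sets $R_\beta$ and the complement of one such half-plane. Some three or fewer of these sets have no common point, and the complement must be among them. Hence at most two branches already imply that half-plane. Across all dimensions, at most $8d$ branches imply $s(X,Z)$.

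If $p>8d$, the configuration therefore captures $\rho$ with some branch deleted. The shortened body is admitted. It lacks a relation of $B$, so the shortened pattern is not entailed by $\rho$. This contradicts exclusiveness. ∎
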